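\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\Fp}{\mathcal{F}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{named}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title{Asymptotic Optimality of Thompson Sampling\\ in Partially Observed Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In its plain form, Thompson sampling controls an unknown linear system by drawing a model from the posterior at every time step and applying the input that is optimal for this model. Existing guarantees for multi-dimensional systems concern modified policies, and leave open whether the plain policy is even stable. We prove that its average quadratic cost converges almost surely to the optimal one. The system may be partially observed, unstable and unidentifiable, and every compactly supported prior is allowed. When the state is observed, we also prove that the regret is $O(\sqrt{T}\log T\log\log T)$ almost surely, for a class of priors that includes the Gaussian ones. These results hold although the expected regret can grow exponentially. The proofs build on the martingale convergence of the sampling distributions.
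\end{abstract}

\section{Introduction}

In adaptive linear quadratic control, an agent applies inputs to a linear system with unknown parameters, observes its outputs, and pays a quadratic cost. Data collected under a fixed feedback law reveal only the closed loop, so a wrong model can fit the data and still prescribe a wrong controller \cite{p86}. The classical remedies are to bias the estimate \cite{k83,ck98} or to add probing noise \cite{g96}. Thompson sampling \cite{ts} suggests a simpler rule: at each step, draw a model from the posterior and apply its optimal input. Ortega and Braun \cite{ob10} proposed this rule for general environments, and proved its convergence for finite model classes under additional assumptions. Leike et al.\ \cite{l16} treated countable classes by holding each sample for many steps. For linear systems, Abeille and Lazaric \cite{al18} proved an $\tilde O(\sqrt T)$ regret bound over $T$ steps for a variant that resamples at every step, but only in the scalar case. In higher dimensions, switching between gains can destabilize a system even if each gain is stabilizing, and the known analyses limit the switching. The policies of \cite{ogj20,g21,ftm20} work in episodes, and the Bayesian bounds of \cite{ogj20,g21} assume that every gain that can be sampled stabilizes the true system. Kargin et al.\ \cite{k22} hold each sample for a prescribed time, inject noise in an initial phase, and reject samples outside a known bounded set. The policy of \cite{k23} for partially observed systems assumes open-loop stability and starts with a warm-up phase. The plain rule has been simulated \cite{wj21}, but we know of no proof that it stabilizes a multi-dimensional system.

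This paper asks whether any of these modifications is needed for stability and optimality in the long run, and shows that none is. The key idea comes from Kalkanl{\i} and \"{O}zg\"{u}r \cite{ko20}, who studied bandits with countably many actions. They observed that the sampling probabilities of Thompson sampling form martingales, and used the conditional Borel--Cantelli lemma to pass from the limits of these martingales to the actions actually taken. In our setting, their idea shows that every model in the support of the limiting posterior is imitated infinitely often, for arbitrarily many consecutive steps. They identify the limit by assuming a sub-linear Bayesian regret, which turns out to be false here. We identify it instead by comparing the costs of the surviving models along rescaled trajectories, an argument that does not presuppose stability. Martingale convergence of Bayesian estimates was used earlier in adaptive control by Sternby \cite{s77} and Kumar \cite{k90}, for least squares schemes that do not sample.

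\section{Problem Setup}

\subsection{The Linear Quadratic Control Problem}

We write $|\cdot|$ for the Euclidean and operator norms, and $|x|_M^2=x^\top Mx$. A model $\theta=(A,B,C,F,\Sigma)$ with $CF=I$ and $\Sigma\succ0$ describes the system
\begin{equation}
x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t,\qquad x_1=0,\label{sys}
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, and the $w_t$ are independent $N(0,\Sigma)$ vectors. The agent chooses $u_t$, observes only $y_t$, and pays $|y_t|_Q^2+|u_t|_R^2$, where $Q,R\succ0$ are known. Eliminating $w_t$ from \eqref{sys} gives
\begin{equation}
x_{t+1}=\Phi x_t+\Psi\zeta_{t+1},\qquad \zeta_{t+1}=(y_{t+1},u_t),\label{filter}
\end{equation}
with $\Phi=(I-FC)A$ and $\Psi=[F,\ (I-FC)B]$. We fix any $\rho\in(0,1)$, and let $\Theta$ be the set of models for which $(A,B)$ is stabilizable and $\Phi$ has spectral radius less than $\rho$.

This covers the usual innovations form $\hat x_{t+1}=A_0\hat x_t+B_0u_t+F_0e_t$, $y_t=C_0\hat x_t+e_t$ of a partially observed linear Gaussian system or an ARMAX model. Indeed, take $x_t=(\hat x_t,e_t)$ and $w_t=e_{t+1}$. The nonzero eigenvalues of $\Phi$ are then those of $A_0-F_0C_0$, so our condition asks for a stable Kalman filter and allows an unstable system. We say that \emph{the state is observed} in the special case $C=F=\Sigma=I$, where $\Phi=0$.

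Each pair $(A,C)$ is detectable, since $Ax=\lambda x$ and $Cx=0$ imply $\Phi x=\lambda x$. Standard Riccati theory \cite{lr95} therefore provides matrices $P(\theta)\succeq0$ and $K(\theta)$, continuous on $\Theta$, such that $L(\theta)=A+BK$ is stable and
\begin{equation}
|Cx|_Q^2+|u|_R^2+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|_H^2,\qquad H=R+B^\top PB,\label{ric}
\end{equation}
for all $x$ and $u$. If $\theta$ is known, then $u_t=Kx_t$ attains the optimal average cost $J(\theta)=\tr(F^\top PF\Sigma)$.

The \emph{record} at time $t$ is the sequence $h_t=(\zeta_t,\zeta_{t-1},\dots)$, where $\zeta_t=0$ for $t\le1$. For a sequence $h=(h^0,h^1,\dots)$ with $\|h\|=\sum_k\rho^k|h^k|<\infty$, the state, the optimal input and the predicted output of the model $\theta$ are
\begin{equation*}
x(\theta,h)=\sum_{k\ge0}\Phi^k\Psi h^k,\qquad \kappa(\theta,h)=Kx(\theta,h),\qquad f(\theta,h,u)=C(Ax(\theta,h)+Bu).
\end{equation*}
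Note that $|\kappa(\theta,h)|\le g(\theta)\|h\|$, where $g(\theta)=\sup_{k\ge0}\rho^{-k}|K\Phi^k\Psi|$. When the state is observed, $g(\theta)=|K(\theta)|$.

\subsection{Thompson Sampling}

The true model $\theta^*$ is drawn from a prior on $\Theta$, and its matrices carry a star. Let $\Hp_t$ be the $\sigma$-field of everything the agent has seen or drawn up to the observation of $y_t$, and let $\mu_t$ be the conditional law of $\theta^*$ given $\Hp_t$. At every time step, the Thompson sampling agent draws $\theta_t$ from $\mu_t$ and applies
\begin{equation*}
u_t=\kappa(\theta_t,h_t).
\end{equation*}
When the state is observed, this is $u_t=K(\theta_t)x_t$. We set $\Fp_t=\Hp_t\vee\sigma(\theta^*)$. Given $\Fp_t$, the variables $\theta_t$ and $w_t$ are independent with laws $\mu_t$ and $N(0,\Sigma^*)$.

Let $\Hp_\infty=\sigma(\cup_t\Hp_t)$, and let $\mu_\infty$ be the conditional law of $\theta^*$ given $\Hp_\infty$. As in \cite{ko20}, the sampling probabilities converge because of the following theorem of L\'evy.

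\begin{named}{Theorem 4.6.8 of \cite{d19}}
If $\Ex|X|<\infty$, then $\Ex[X|\Hp_t]\to\Ex[X|\Hp_\infty]$ almost surely (a.s.).
\end{named}

Applying it to the finite unions of sets from a countable base of $\Theta$, and writing $S$ for the support of $\mu_\infty$, we obtain
\begin{equation}
\mu_t\to\mu_\infty\text{ weakly},\qquad\text{and}\qquad\theta^*\in S\quad\text{a.s.}\label{weak}
\end{equation}
The second claim holds because $\Prob(\theta^*\in O,\ \mu_\infty(O)=0)=0$ for every set $O$ in the base.

\subsection{Self-Tuning and Self-Optimality}

Let $v_t=u_t-K^*x_t$ be the difference between the applied input and the optimal one, and define
\begin{equation*}
D_T=\sum_{t=1}^T|v_t|^2,\qquad \Reg(T)=\sum_{t=1}^T\left(|y_t|_Q^2+|u_t|_R^2\right)-TJ(\theta^*).
\end{equation*}
We call the policy \emph{self-tuning} if $D_T=o(T)$ a.s., and \emph{self-optimal} if $\Reg(T)=o(T)$ a.s. Self-optimality includes stability, in the sense that the time averages of $|y_t|^2+|u_t|^2$ are bounded. In almost sure statements, the constant in $O(\cdot)$ may depend on the sample path.

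\section{Main Results}

Our first theorem holds for all priors, and its proof makes no assumption on the growth of the signals.

\begin{theorem}\label{thm1}
For every prior on $\Theta$ and every $\epsilon>0$,
\begin{equation*}
\lim_{t\to\infty}\Prob\big(|v_t|>\epsilon(1+\|h_t\|)\,\big|\,\Fp_t\big)=0\quad\text{a.s.}
\end{equation*}
\end{theorem}

The proof is in Section \ref{pr1}. The posterior need not concentrate at $\theta^*$. The theorem says that the surviving models nevertheless come to agree on the input, relative to the size of the recent signals. Rare samples with very large gains could still do harm, and a moment condition rules this out.

\begin{theorem}\label{thm2}
Suppose $\Ex[g(\theta^*)^4]<\infty$. Then Thompson sampling is self-tuning and self-optimal.
\end{theorem}

We prove this in Section \ref{pr2}. Any compact set of stabilizable models with stable filters lies in $\Theta$ for some $\rho<1$, and $g$ is bounded on it. Hence the theorem applies to every prior on such a set. Moreover, reweighting any prior on $\Theta$ by $1/(1+g^4)$ enforces the condition without changing the null sets. We require no stabilizing controller, no probing noise, no minimal realization, and no minimum phase or positive real condition.

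When the state is observed, a weaker moment condition suffices and we obtain rates.

\begin{theorem}\label{thm3}
Suppose the state is observed and $\Ex|K(\theta^*)|^s<\infty$ for some $s>0$. Then almost surely $\sup_t|K(\theta_t)|<\infty$,
\begin{equation}
\int\min\{1,|K(\theta)-K^*|^2\}\,d\mu_t(\theta)=O\left(\frac{\log t\,\log\log t}{\sqrt t}\right),\label{last}
\end{equation}
and
\begin{equation}
D_T+|\Reg(T)|=O\big(\sqrt T\log T\log\log T\big).\label{rate}
\end{equation}
Every nondegenerate Gaussian prior on $(A,B)$ satisfies the moment condition.
\end{theorem}

The proof is in Section \ref{pr3}. With a Gaussian prior, the agent samples around the recursive least squares estimate, and \eqref{rate} holds for Lebesgue almost every $(A,B)$ without any known bound on the system. The exponent of $T$ agrees with the minimax order of the expected regret \cite{sf20}. Almost sure bounds of order $\tilde O(\sqrt T)$ were known for policies that add probing noise \cite{wj21,lm23}.

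As in \cite{ko20}, an outside observer who knows neither the prior nor the costs can recover the optimal behavior.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm3}, the estimator $\hat K_T=(\sum_{t\le T}u_tx_t^\top)(\sum_{t\le T}x_tx_t^\top)^{-1}$ satisfies $|\hat K_T-K^*|^2=O(T^{-1/2}\log T\log\log T)$ a.s.
\end{corollary}
\begin{proof}
We have $|\hat K_T-K^*|^2\le D_T/\lambda_{\min}(\sum_{t\le T}x_tx_t^\top)$. By \eqref{exc} below, the denominator is eventually at least $T/64$.
\end{proof}

One might hope to derive these results from a Bayesian regret bound, as is done for bandits in \cite{ko20}. The next theorem shows that no such bound is available.

\begin{theorem}\label{thm4}
Suppose the state is observed, $n=2$, $m=1$, $Q=I$ and $R=1$. Let
\begin{equation*}
A^*=\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad B^*=\begin{pmatrix}1\\0\end{pmatrix}\text{ or }\begin{pmatrix}0\\1\end{pmatrix}\text{ with equal probability}.
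\end{equation*}
If $M$ is large enough, then there is $c>0$ such that $\Ex[\Reg(T)]\ge c\,2^T$ for all large $T$.
\end{theorem}

We prove this in Section \ref{pr4}. Theorem \ref{thm3} applies to the same prior. Thus the blow-up under fast switching that motivates the holding time in \cite{k22} does occur in expectation, but on almost every sample path it is transient. Our results differ in kind from the finite-time bound of \cite{k22}, which holds for every system in a known set. They are asymptotic and hold for almost every system under the prior, but they apply to the unmodified policy.

\section{Conclusion}

We showed that Thompson sampling with a fresh sample at every step is self-tuning and self-optimal for partially observed linear systems, and that its regret is almost surely of order $\sqrt T$, up to logarithms, when the state is observed. The convergence of the posterior martingale does the work that holding times and probing noise do in earlier analyses. We have not obtained a rate under partial observation, and we do not know whether the exceptional null set of systems can be removed for a Gaussian prior.

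\section{Proofs}

The letter $c$ denotes positive constants that may change from line to line and may depend on $\theta^*$. Arguments involving $\Fp_t$ are carried out conditionally on $\theta^*$. We use three standard results. By stopping, the last two need only that the conditional moments in them are finite.

\begin{named}{Conditional Borel--Cantelli lemma (see Theorem 4.5.5 of \cite{d19})}
If $E_t\in\Fp_{t+1}$, then $E_t$ occurs infinitely often a.s.\ on $\{\sum_t\Prob(E_t|\Fp_t)=\infty\}$.
\end{named}

\begin{named}{Martingale strong law (Theorem 2.18 of \cite{hh80})}
Let $d_t$ be martingale differences with conditional variances $\sigma_t^2$, and let $b_t>0$ be predictable and nondecreasing. Then $\sum_{t\le T}d_t=o(b_T)$ a.s.\ on $\{b_t\to\infty,\ \sum_t\sigma_t^2/b_t^2<\infty\}$.
\end{named}

\begin{named}{Robbins--Siegmund theorem \cite{rs71}}
Let $X_t,a_t,b_t$ be nonnegative and adapted, with $\Ex[X_{t+1}|\Fp_t]\le X_t-a_t+b_t$. Then $\sum_ta_t<\infty$ a.s.\ on $\{\sum_tb_t<\infty\}$.
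\end{named}

\subsection{Proof of Theorem \ref{thm1}}\label{pr1}

Give $\Ball=\{h:\|h\|\le1\}$ the topology of coordinatewise convergence, in which it is compact and metrizable. In a neighborhood of any $\theta\in\Theta$ we have $|\Phi^k|\le c\rho_1^k$ for some $c$ and some $\rho_1<\rho$. The series defining $x(\theta,h)$ therefore converges locally uniformly, so $x$ and $\kappa$ are continuous on $\Theta\times\Ball$, and $f$ is continuous on $\Theta\times\Ball\times\R^m$. We rescale the record by setting
\begin{equation*}
N_t=1+\|h_t\|,\qquad \xi_t=h_t/N_t\in\Ball.
\end{equation*}
Part (a) of the next lemma adapts the argument of \cite{ko20}, and part (b) is a local form of Doob's consistency argument \cite{d49}.

\begin{lemma}\label{lem1}
The following hold almost surely.

(a) If $\xi$ is a limit point of $(\xi_t)$ and $\theta\in S$, then $(\xi,\theta,0)$ is a limit point of $(\xi_t,\theta_t,w_t)$.

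(b) If $(\xi,a)$ is a limit point of $(\xi_t,u_t/N_t)$ and $\theta'\in S$, then $f(\theta',\xi,a)=f(\theta^*,\xi,a)$.
\end{lemma}
\begin{proof}
(a) Take $U$ and $O$ from countable bases of $\Ball$ and $\Theta$, and an integer $j\ge1$. Then
\begin{equation*}
\Prob(\xi_t\in U,\ \theta_t\in O,\ |w_t|<1/j\,|\,\Fp_t)=\mathbf 1\{\xi_t\in U\}\,\mu_t(O)\,\pi_j,
\end{equation*}
where $\pi_j>0$ does not depend on $t$. If $U$ contains a limit point of $(\xi_t)$ and $O$ meets $S$, then these probabilities have an infinite sum, because $\liminf_t\mu_t(O)\ge\mu_\infty(O)>0$ by \eqref{weak}. The conditional Borel--Cantelli lemma, applied to the countably many triples $(U,O,j)$, proves (a).

(b) Fix a countable base of $\Ball\times\R^m$. Call a model $\theta$ \emph{calibrated} if, for every set $U$ in this base that $(\xi_t,u_t/N_t)$ visits infinitely often, the average of
\begin{equation*}
\big(y_{t+1}-f(\theta,h_t,u_t)\big)/N_t
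\end{equation*}
over the first $j$ visits tends to zero as $j\to\infty$. For $\theta=\theta^*$ the terms are $w_t/N_t$. Both the visit and $N_t\ge1$ are determined before $w_t$ is drawn, so $\theta^*$ is a.s.\ calibrated by the martingale strong law.

Calibration is a jointly measurable property of the model and the observations. Conditioning on $\Hp_\infty$ thus shows that the calibrated models a.s.\ have $\mu_\infty$-measure one, and hence they are dense in $S$. Let $\theta'$ be calibrated. By linearity, the averages of the continuous function $f(\theta',\cdot,\cdot)-f(\theta^*,\cdot,\cdot)$ over the visits of $(\xi_t,u_t/N_t)$ to $U$ tend to zero. As $U$ can be an arbitrarily small neighborhood of $(\xi,a)$, this function vanishes at $(\xi,a)$. Continuity in $\theta'$ extends the conclusion to all of $S$.
\end{proof}

Fix a sample path on which \eqref{weak} and Lemma \ref{lem1} hold. Let $\mathcal C$ be the set of positive multiples of limit points of $(\xi_t)$. We claim that for $\xi\in\mathcal C$ and $\theta\in S$, with $a=\kappa(\theta,\xi)$ and $o=f(\theta^*,\xi,a)$,
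\begin{equation}
f(\theta',\xi,a)=o\quad\text{for all }\theta'\in S,\qquad\text{and}\qquad \xi^+=((o,a),\xi^0,\xi^1,\dots)\in\mathcal C.\label{cone}
\end{equation}
By linearity we may assume that $\xi$ is a limit point. Lemma \ref{lem1}(a) gives a subsequence along which $(\xi_t,\theta_t,w_t)\to(\xi,\theta,0)$. Along it $u_t/N_t=\kappa(\theta_t,\xi_t)\to a$, so the first claim follows from Lemma \ref{lem1}(b). Also $y_{t+1}/N_t\to o$, so $h_{t+1}/N_t\to\xi^+$ coordinatewise. The ratio
\begin{equation*}
N_{t+1}/N_t=(1+\rho\|h_t\|+|\zeta_{t+1}|)/N_t
\end{equation*}
is at least $\rho$ and is bounded along the subsequence. Along a further subsequence it tends to some $r>0$, and then $\xi_{t+1}\to\xi^+/r$. This proves \eqref{cone}.

We next compare costs, in the manner used for models with identical closed loops in \cite{k83,p86}. What sampling adds is that the comparison can be made in both directions. Fix $\xi\in\mathcal C$ and $\theta\in S$. Iterating \eqref{cone} from $\eta_0=\xi$ gives records $\eta_j\in\mathcal C$, inputs $a_j=\kappa(\theta,\eta_j)$ and outputs $o_{j+1}=f(\theta^*,\eta_j,a_j)$. Let $o_0$ be the output component of $\xi^0$. For $\theta'\in S$, put $x'_j=x(\theta',\eta_j)$. Since $C'\Phi'=0$ and $C'\Psi'=[I,0]$, we have $C'x'_j=o_j$. Since $o_{j+1}=f(\theta',\eta_j,a_j)$ by \eqref{cone}, the recursion \eqref{filter} becomes
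\begin{equation*}
x'_{j+1}=A'x'_j+B'a_j.
\end{equation*}
For $\theta'=\theta$ this is the stable recursion with matrix $L(\theta)$, so $(o_j,a_j)\to0$. Every $\Phi'$ is stable, so $x'_j\to0$ for every $\theta'\in S$. Summing \eqref{ric} now gives
\begin{equation*}
\sum_{j\ge0}\left(|o_j|_Q^2+|a_j|_R^2\right)=|x'_0|_{P'}^2+\sum_{j\ge0}|a_j-K'x'_j|_{H'}^2.
\end{equation*}
The left side does not depend on $\theta'$, and the last sum vanishes for $\theta'=\theta$. Therefore
\begin{equation*}
|x(\theta,\xi)|_{P(\theta)}^2\ge|x(\theta',\xi)|_{P(\theta')}^2+|\kappa(\theta,\xi)-\kappa(\theta',\xi)|_R^2.
\end{equation*}
Adding the same inequality with $\theta$ and $\theta'$ exchanged, and taking $\theta'=\theta^*$, we find
\begin{equation}
\kappa(\theta,\xi)=\kappa(\theta^*,\xi)\qquad\text{for all }\theta\in S,\ \xi\in\mathcal C.\label{agree}
\end{equation}

Finally, the probability in the theorem is at most $(\mu_t\otimes\delta_{\xi_t})(E)$, where $E$ is the closed set $\{(\theta,h)\in\Theta\times\Ball:|\kappa(\theta,h)-\kappa(\theta^*,h)|\ge\epsilon\}$. Every subsequence has a further subsequence along which $\xi_t$ tends to some $\xi\in\mathcal C$. Along it $\mu_t\otimes\delta_{\xi_t}$ converges weakly to $\mu_\infty\otimes\delta_\xi$, which gives $E$ measure zero by \eqref{agree}. The portmanteau theorem completes the proof.\qed

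\subsection{Proof of Theorem \ref{thm2}}\label{pr2}

We have $x_{t+1}=L^*x_t+B^*v_t+F^*w_t$ and $\|h_{t+1}\|=\rho\|h_t\|+|\zeta_{t+1}|$, where $|\zeta_{t+1}|\le c(|x_t|+|v_t|+|w_t|)$. Choose a norm $|\cdot|_*$ in which $L^*$ is a strict contraction, and set $Y_t=|x_t|_*+\delta\|h_t\|$. For small enough $\delta>0$, we get $Y_{t+1}\le\gamma Y_t+c(|v_t|+|w_t|)$ with $\gamma<1$. Hence for each $p>0$ there is $\gamma_p<1$ such that
\begin{equation}
Y_{t+1}^p\le\gamma_pY_t^p+c(|v_t|^p+|w_t|^p).\label{lyap}
\end{equation}
Summing this for $p=2$ and using the law of large numbers gives
\begin{equation}
\sum_{t\le T+1}Y_t^2=O(D_T+T)\quad\text{a.s.}\label{energy}
\end{equation}
The next two lemmas will also be used for Theorem \ref{thm3}.

\begin{lemma}\label{lem2}
Let $p>0$, and let $I_t\in\{0,1\}$ be $\Fp_{t+1}$-measurable and a.s.\ equal to one for all large $t$. If $\Ex[I_t|v_t|^p|\Fp_t]$ is finite and $o(N_t^p)$ a.s., then $\sum_tY_t^p/t^2<\infty$ a.s. The hypothesis holds with $I_t\equiv1$ whenever $\Ex[g(\theta^*)^p]<\infty$.
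\end{lemma}
\begin{proof}
Set $X_1=0$, $X_{t+1}=I_tY_{t+1}^p$, $\gamma'=(1+\gamma_p)/2$, and $b_t=(\Ex[X_{t+1}|\Fp_t]-\gamma'X_t)^+$. We have $N_t\le1+Y_t/\delta$, and $X_t=Y_t^p$ for large $t$. So \eqref{lyap} shows that $b_t$ is a.s.\ a bounded sequence. Since
\begin{equation*}
\Ex\left[\frac{X_{t+1}}{(t+1)^2}\,\middle|\,\Fp_t\right]\le\frac{X_t}{t^2}-(1-\gamma')\frac{X_t}{t^2}+\frac{b_t}{t^2},
\end{equation*}
the first claim follows from the Robbins--Siegmund theorem.

For the second claim, note that $|v_t|/N_t\le g(\theta_t)+g(\theta^*)$. For any integer $k\ge g(\theta^*)$,
\begin{equation*}
\Ex\big[|v_t|^p/N_t^p\,\big|\,\Fp_t\big]\le\epsilon^p+(2k)^p\Prob(|v_t|>\epsilon N_t\,|\,\Fp_t)+2^p\int_{g>k}g^p\,d\mu_t.
\end{equation*}
As $t\to\infty$, the middle term vanishes by Theorem \ref{thm1}, and the integral tends to $\int_{g>k}g^p\,d\mu_\infty$ by L\'evy's theorem. Since $\int g^p\,d\mu_\infty<\infty$ a.s., it remains to let $k\to\infty$ and $\epsilon\to0$.
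\end{proof}

\begin{lemma}\label{lem3}
If $\sum_{t\le T}|x_t|^2=O(T)$ a.s., then
\begin{equation*}
\Reg(T)=\sum_{t\le T}|v_t|_{H^*}^2-|x_{T+1}|_{P^*}^2+o(\sqrt T\log T)\quad\text{a.s.}
\end{equation*}
\end{lemma}
\begin{proof}
Let $\bar x_t=x_{t+1}-F^*w_t$. By \eqref{ric}, the remainder is exactly the sum over $t\le T$ of the martingale differences
\begin{equation*}
2\bar x_t^\top P^*F^*w_t+|F^*w_t|_{P^*}^2-J(\theta^*).
\end{equation*}
Their conditional variances are at most $c(1+|\bar x_t|^2)$, and so have partial sums $O(T)$. The martingale strong law applies with $b_t=\sqrt t\log(t+1)$.
\end{proof}

We now prove the theorem. Lemma \ref{lem2} with $p=4$ gives $\Ex[|v_t|^4|\Fp_t]=o(1+Y_t^4)$ and $\sum_tY_t^4/t^2<\infty$. By the martingale strong law with $b_t=t$,
\begin{equation*}
D_T=\sum_{t\le T}\Ex[|v_t|^2|\Fp_t]+o(T)=o\Big(T+\sum_{t\le T}Y_t^2\Big).
\end{equation*}
Together with \eqref{energy}, this yields $D_T=o(T)$ and $\sum_{t\le T}Y_t^2=O(T)$. Moreover $|x_{T+1}|^2=o(T)$, because $Y_t^4/t^2\to0$. Lemma \ref{lem3} then gives $\Reg(T)=o(T)$.\qed

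\subsection{Proof of Theorem \ref{thm3}}\label{pr3}

We identify $\theta$ with the matrix $[A,B]$, and write
\begin{equation*}
G(\theta)=\begin{pmatrix}I\\K(\theta)\end{pmatrix},\qquad z_t=G(\theta_t)x_t,\qquad W_t=\sum_{j<t}z_jz_j^\top,\qquad V_t=I+W_t.
\end{equation*}
Thus $x_{t+1}=\theta^*z_t+w_t$. Let $r_t=t^{-1/2}\log t\log\log t$ for $t\ge3$, and $r_1=r_2=1$. Lemma \ref{lem2} with $p=s$ gives
\begin{equation}
|z_t|=O(t^{2/s}),\qquad\text{and hence}\qquad\log\det V_t=O(\log t)\quad\text{a.s.}\label{poly}
\end{equation}
The range of $W_t$ is constant from some random time on. From then on, the nonzero eigenvalues of $W_t$ are at least some random $\lambda>0$. So for large $t$, with $W_t^+$ the pseudoinverse,
\begin{equation}
W_t\preceq(1+\lambda^{-1})W_tV_t^{-1}W_t,\qquad W_t^+\preceq(1+\lambda^{-1})V_t^{-1},\qquad z_t\in\operatorname{range}W_t.\label{comp}
\end{equation}

We first give a quantitative version of \eqref{agree}.

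\begin{lemma}\label{lem4}
There are $\delta_*,c_*>0$, depending on $\theta^*$, with the following property. Let $\theta\in\Theta$, $E=(\theta-\theta^*)G(\theta^*)$ and $E'=(\theta-\theta^*)G(\theta)$. If $|E|\le\delta_*$, then
\begin{equation*}
|K(\theta)|\le c_*\qquad\text{and}\qquad|K(\theta)-K^*|^2\le c_*\big(|E|+\min\{1,|E'|\}\big).
\end{equation*}
\end{lemma}
\begin{proof}
Matrices without a star belong to $\theta$. Under the gain $K^*$, the model $\theta$ has closed loop $L^*+E$, which is stable for small $E$. The cost matrix
\begin{equation*}
P_E=\sum_{j\ge0}((L^*+E)^j)^\top(Q+K^{*\top}RK^*)(L^*+E)^j
\end{equation*}
is smooth in $E$ near zero, and $P_0=P^*$. Summing \eqref{ric} gives $P\preceq P_E$, so
\begin{equation}
P\preceq P^*+c|E|I.\label{up}
\end{equation}
Since $P=\sum_j(L^j)^\top(Q+K^\top RK)L^j$ and $Q,R\succ0$, it follows that $|K|\le c$ and $\sum_j|L^j|^2\le c$. This proves the lemma if $|E'|>1$, so assume $|E'|\le1$.

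Put $u=Kx$ in the identity \eqref{ric} for $\theta^*$. As $\theta^*G(\theta)=L-E'$, we get
\begin{equation*}
Q+K^\top RK+(L-E')^\top P^*(L-E')=P^*+\Delta,\qquad\Delta=(K-K^*)^\top H^*(K-K^*).
\end{equation*}
Substituting $Q+K^\top RK=P-L^\top PL$ gives $(P-P^*)-L^\top(P-P^*)L=\Delta+\Delta'$, where $\Delta'$ is symmetric and $|\Delta'|\le c|E'|$. Hence
\begin{equation*}
P-P^*=\sum_{j\ge0}(L^j)^\top(\Delta+\Delta')L^j\succeq\Delta-c|E'|I.
\end{equation*}
Combining this with \eqref{up} and $H^*\succeq R$ finishes the proof.
\end{proof}

To bound $E$ and $E'$, we measure how well the closed loop of a model has been explored. Let
\begin{equation*}
q_t(z)=\inf\Big\{\sum_{j<t}\alpha_j^2:\ z=\sum_{j<t}\alpha_jz_j\Big\},\qquad\omega_t(\theta)=\min\Big\{1,\sup_{|x|=1}q_t(G(\theta)x)\Big\}.
\end{equation*}
The quantity $q_t(z)$ is nonincreasing in $t$. It equals $z^\top W_t^+z$ on the range of $W_t$, and is infinite elsewhere.

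\begin{lemma}\label{lem5}
Almost surely, $\omega_t(\theta^*)+\int\omega_t\,d\mu_t=O(r_t^2/\log t)$.
\end{lemma}
\begin{proof}
We first show that a.s., for all large $t$,
\begin{equation}
\#\{j<t:|\nu^\top x_j|\ge1/4\}\ge t/4\qquad\text{for every unit vector }\nu.\label{exc}
\end{equation}
For fixed $\nu$, we have $\Prob(|\nu^\top x_{j+1}|\ge1/2\,|\,\Fp_j)\ge1-(2\pi)^{-1/2}>1/2$. By the Azuma--Hoeffding inequality, for large $t$ the probability that fewer than $t/4$ indices $j<t$ satisfy $|\nu^\top x_j|\ge1/2$ is at most $e^{-ct}$. Take a union bound over an $e^{-\sqrt t}$-net of the sphere with at most $(3e^{\sqrt t})^n$ points. The Borel--Cantelli lemma and the polynomial bound \eqref{poly} then give \eqref{exc}.

For each $\theta$ and $t$ there is a unit vector $\nu$ with $q_t(G(\theta)x)\ge\omega_t(\theta)(\nu^\top x)^2$ for all $x$. If the quadratic form $q_t(G(\theta)\,\cdot\,)$ is finite everywhere, take its top eigenvector. Otherwise, take $\nu$ orthogonal to the subspace on which it is finite. Define $\phi_j(\theta)=\min\{1,q_j(G(\theta)x_j)\}$. Since $q_j\ge q_t$ for $j<t$, \eqref{exc} implies that for all large $t$,
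\begin{equation}
\omega_t(\theta)\le\frac{64}{t}\sum_{j<t}\phi_j(\theta)\qquad\text{for all }\theta.\label{om}
\end{equation}

Along the sampled models, $\phi_t(\theta_t)=\min\{1,q_t(z_t)\}$. We have
\begin{equation*}
\min\{1,z_t^\top V_t^{-1}z_t\}\le2\log(1+z_t^\top V_t^{-1}z_t)=2\log(\det V_{t+1}/\det V_t),
\end{equation*}
so \eqref{poly} and \eqref{comp} give $\sum_{j\le t}\phi_j(\theta_j)=O(\log t)$. Next, the sampling rule gives
\begin{equation*}
\bar\phi_t:=\int\phi_t\,d\mu_t=\Ex[\phi_t(\theta_t)|\Hp_t]=\Ex[\phi_t(\theta^*)|\Hp_t].
\end{equation*}
Let $b_t=\sum_{j\le t}\bar\phi_j$, which is $\Hp_t$-measurable. As $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(b_t/2-\sum_{j\le t}\phi_j(\theta_j))$ is a nonnegative supermartingale for $(\Hp_{t+1})$. It is a.s.\ bounded, so $b_t=O(\log t)$.

Now set $\psi(b)=(e+b)\log^2(e+b)$ and $Z=\sum_{t\ge1}\phi_t(\theta^*)/\psi(b_t)$. Then
\begin{equation*}
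\Ex[Z]=\Ex\sum_{t\ge1}\frac{\bar\phi_t}{\psi(b_t)}\le\int_0^\infty\frac{db}{\psi(b)}=1.
\end{equation*}
Since $\psi$ is increasing, $\sum_{j<t}\phi_j(\theta^*)\le\psi(b_t)Z$. Conditioning on $\Hp_t$ gives
\begin{equation*}
\int\sum_{j<t}\phi_j\,d\mu_t\le\psi(b_t)\Ex[Z|\Hp_t].
\end{equation*}
The martingale $\Ex[Z|\Hp_t]$ converges a.s.\ by L\'evy's theorem, and $\psi(b_t)=O(\log t\,(\log\log t)^2)$. The lemma follows from \eqref{om}.
\end{proof}

We now prove \eqref{last}. We use the confidence sets of \cite{aps11}, and transfer them to the samples as in \cite{rv14}. Let $M_t(\theta)=\sum_{j<t}(x_{j+1}-\theta z_j)z_j^\top$, and let $\|\cdot\|_F$ be the Frobenius norm. For a fixed matrix $\Lambda$, the variable $\exp\sum_{j<t}(w_j^\top\Lambda z_j-|\Lambda z_j|^2/2)$ has mean one. Averaging over $\Lambda$ with independent standard normal entries shows that $(\det V_t)^{-n/2}\exp(\|M_t(\theta^*)V_t^{-1/2}\|_F^2/2)$ has mean one. By Markov's inequality, the $\Hp_t$-measurable set
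\begin{equation*}
\Gamma_t=\{\theta:\|M_t(\theta)V_t^{-1/2}\|_F^2\le n\log\det V_t+4\log t\}
\end{equation*}
satisfies $\Prob(\theta^*\notin\Gamma_t)=\Prob(\theta_t\notin\Gamma_t)=\Ex[\mu_t(\Gamma_t^c)]\le t^{-2}$. Hence a.s.\ $\theta^*,\theta_t\in\Gamma_t$ for all large $t$. Also $\sum_t\sqrt t\,\mu_t(\Gamma_t^c)<\infty$ a.s., so $\mu_t(\Gamma_t^c)=o(r_t)$.

Since $M_t(\theta^*)-M_t(\theta)=(\theta-\theta^*)W_t$, equations \eqref{poly} and \eqref{comp} give
\begin{equation*}
\sup_{\theta\in\Gamma_t}\sum_{j<t}|(\theta-\theta^*)z_j|^2=O(\log t).
\end{equation*}
By the Cauchy--Schwarz inequality and the definition of $q_t$, uniformly over $\theta\in\Gamma_t$ and $\theta'\in\Theta$,
\begin{equation}
\min\{1,|(\theta-\theta^*)G(\theta')|^2\}\le O(\log t)\,\omega_t(\theta').\label{cs}
\end{equation}
Taking $\theta'=\theta^*$ and using Lemma \ref{lem5}, we get $|E|=O(r_t)$ uniformly on $\Gamma_t$. So for large $t$, Lemma \ref{lem4} applies to every $\theta\in\Gamma_t$. In particular, $|K(\theta_t)|\le c_*$ for all large $t$. Taking $\theta'=\theta$ in \eqref{cs}, and using Jensen's inequality and Lemma \ref{lem5}, we obtain
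\begin{equation*}
\int_{\Gamma_t}|K(\theta)-K^*|^2\,d\mu_t\le O(r_t)+O\left(\Big(\log t\int\omega_t\,d\mu_t\Big)^{1/2}\right)=O(r_t).
\end{equation*}
Adding $\mu_t(\Gamma_t^c)$ proves \eqref{last}.

We turn to \eqref{rate}. Let $I_t=\mathbf 1\{|K(\theta_t)|\le c_*\}$ and $d_t=I_t|K(\theta_t)-K^*|^2$. Then $I_t=1$ for large $t$, $d_t\le c$, and $\Ex[d_t|\Fp_t]=O(r_t)$ by \eqref{last}. Since $I_t|v_t|^2\le d_t|x_t|^2$ and $|x_t|\le N_t$, Lemma \ref{lem2} applies with $p=32$ and gives $|x_t|=O(t^{1/16})$. The conditional variance of $d_t|x_t|^2$ is therefore $O(r_tt^{1/4})$. The martingale strong law with $b_t=\sqrt t$ yields
\begin{equation}
D_T\le O(1)+\sum_{t\le T}d_t|x_t|^2=O\Big(\sqrt T+\sum_{t\le T}r_t|x_t|^2\Big).\label{DT}
\end{equation}
Inserting $|x_t|^2=O(t^{1/8})$ shows that $D_T=O(T)$, so $\sum_{t\le T}|x_t|^2=O(T)$ by \eqref{energy}. Summation by parts in \eqref{DT} now gives $D_T=O(\sqrt T\log T\log\log T)$. Lemma \ref{lem3} gives the same bound for $|\Reg(T)|$.

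It remains to check the moment condition for a nondegenerate Gaussian prior. The function $\chi(\theta)=\det\sum_{j=0}^{n-1}A^jBB^\top(A^j)^\top$ is a nonzero polynomial, so almost every pair is controllable. Consider the least-norm input sequence that steers a state $x$ to zero in $n$ steps. Its inputs and states are linear in $x$, with coefficients that are polynomials in $\theta$ divided by $\chi(\theta)$. Its cost is at least $|x|_P^2$, so with constants that do not depend on $\theta$,
\begin{equation*}
|K(\theta)|^2\le c|P(\theta)|\le c(1+|\theta|)^c/\chi(\theta)^2.
\end{equation*}
By the Carbery--Wright inequality \cite{cw01}, a nonzero polynomial of degree $k$ in a nondegenerate Gaussian vector lies in $[-\epsilon,\epsilon]$ with probability at most $c\epsilon^{1/k}$. Thus $1/\chi(\theta^*)$ has a finite moment of some positive order. By the Cauchy--Schwarz inequality, so does $|K(\theta^*)|$.\qed

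\subsection{Proof of Theorem \ref{thm4}}\label{pr4}

For $B=(0,1)^\top$, the Riccati equation is solved by $P=\operatorname{diag}(p_1,p_2)$, where
\begin{equation*}
p_1=1+\frac{M^2p_2}{1+p_2},\qquad p_2=1+M^2p_1.
\end{equation*}
These equations have a positive solution by the intermediate value theorem. The optimal input is $-k$ times the first coordinate of the state, with $k=Mp_2/(1+p_2)<M$. By symmetry, the other model applies $-k$ times the second coordinate.

Let $\alpha_t$ be the first coordinate of $x_t$ for even $t$ and the second for odd $t$, and let $\beta_t$ be the remaining coordinate. Let $\ell_t$ be the logarithm of the posterior odds of the two models. Then
\begin{equation*}
\alpha_{t+1}=M\alpha_t+a_t,\qquad\beta_{t+1}=M\beta_t+b_t,\qquad\ell_{t+1}-\ell_t=\pm u_t(a_t-b_t),
\end{equation*}
where $a_t$ and $b_t$ are the two coordinates of $B^*u_t+w_t$. Their order and the sign depend only on the parity of $t$.

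Let $M\ge6$, and call a time $t$ \emph{bad} if $|\alpha_t|\ge1$, $|\beta_t|\le1/M$ and $|\ell_t|\le1$. Since $u_1=0$, we have $\ell_2=0$ and $x_2=w_1$, so time $2$ is bad with positive probability. At a bad time, with conditional probability at least $1/(1+e)>1/4$, the agent samples the model that applies $u_t=-k\beta_t$. In that case $|u_t|\le1$. Given this sample, consider the event that
\begin{itemize}
\item $|M\beta_t+b_t|\le1/M$, and
\item $a_t-b_t$ lies in one of the intervals $[0,1]$ and $[-1,0]$, chosen so that $\ell_t(\ell_{t+1}-\ell_t)\le0$.
\end{itemize}
It confines $w_t$ to a region of area $2/M$. On this region $|b_t|\le2$ and $|a_t|\le3$, so $|w_t|\le5$ and the density of $w_t$ is at least $e^{-13}/(2\pi)$. On the event, $|\beta_{t+1}|\le1/M$, $|\ell_{t+1}|\le1$, and
\begin{equation*}
|\alpha_{t+1}|\ge M|\alpha_t|-3\ge M|\alpha_t|/2.
\end{equation*}
Thus, with $c_0=e^{-13}/(4\pi)$, a bad time is followed with conditional probability at least $c_0/M$ by a bad time at which $|\alpha|$ has grown by a factor of at least $M/2$. Consequently
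\begin{equation*}
\Ex|x_T|^2\ge c\left(\frac{c_0}{M}\right)^{T-2}\left(\frac M2\right)^{2(T-2)}=c\left(\frac{c_0M}{4}\right)^{T-2}.
\end{equation*}
Since $\Ex[\Reg(T)]\ge\Ex|x_T|^2-T(p_1+p_2)$, the theorem follows for $M\ge8/c_0$.\qed

\begin{thebibliography}{99}

\bibitem{p86} J.~W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems \& Control Letters}, vol.~8, 1986.

\bibitem{k83} P.~R. Kumar, ``Optimal adaptive control of linear-quadratic-Gaussian systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~21, 1983.

\bibitem{ck98} M.~C. Campi and P.~R. Kumar, ``Adaptive linear quadratic Gaussian control: the cost-biased approach revisited,'' \emph{SIAM Journal on Control and Optimization}, vol.~36, 1998.

\bibitem{g96} L.~Guo, ``Self-convergence of weighted least-squares with applications to stochastic adaptive control,'' \emph{IEEE Transactions on Automatic Control}, vol.~41, 1996.

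\bibitem{ts} W.~R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol.~25, 1933.

\bibitem{ob10} P.~A. Ortega and D.~A. Braun, ``A minimum relative entropy principle for learning and acting,'' \emph{Journal of Artificial Intelligence Research}, vol.~38, 2010.

\bibitem{l16} J.~Leike, T.~Lattimore, L.~Orseau, and M.~Hutter, ``Thompson sampling is asymptotically optimal in general environments,'' \emph{Uncertainty in Artificial Intelligence}, 2016.

\bibitem{al18} M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' \emph{International Conference on Machine Learning}, 2018.

\bibitem{ogj20} Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Posterior sampling-based reinforcement learning for control of unknown linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, 2020.

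\bibitem{g21} M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang, ``A modified Thompson sampling-based learning algorithm for unknown linear systems,'' arXiv:2108.08502.

\bibitem{ftm20} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear-quadratic regulators,'' \emph{Automatica}, vol.~117, 2020.

\bibitem{k22} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' \emph{Conference on Learning Theory}, 2022.

\bibitem{k23} T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling for partially observable linear-quadratic control,'' \emph{American Control Conference}, 2023.

\bibitem{wj21} F.~Wang and L.~Janson, ``Exact asymptotics for linear quadratic adaptive control,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.

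\bibitem{ko20} C.~Kalkanl{\i} and A.~\"{O}zg\"{u}r, ``Asymptotic convergence of Thompson sampling,'' arXiv:2011.03917, 2020.

\bibitem{s77} J.~Sternby, ``On consistency for the method of least squares using martingale theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~22, 1977.

\bibitem{k90} P.~R. Kumar, ``Convergence of adaptive control schemes using least-squares parameter estimates,'' \emph{IEEE Transactions on Automatic Control}, vol.~35, 1990.

\bibitem{lr95} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{d19} R.~Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{sf20} M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,'' \emph{International Conference on Machine Learning}, 2020.

\bibitem{lm23} Y.~Lu and Y.~Mo, ``Almost surely $\sqrt T$ regret for adaptive LQR,'' arXiv:2301.05537.

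\bibitem{hh80} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{rs71} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.

\bibitem{d49} J.~L. Doob, ``Application of the theory of martingales,'' in \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.

\bibitem{aps11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{rv14} D.~Russo and B.~Van Roy, ``Learning to optimize via posterior sampling,'' \emph{Mathematics of Operations Research}, vol.~39, 2014.

\bibitem{cw01} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$,'' \emph{Mathematical Research Letters}, vol.~8, 2001.

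\end{thebibliography}

\end{document}
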